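# The Price of Iteration in Hidden State Differentially Private Multi-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether hiding the intermediate iterates can improve the privacy-utility trade-off of multi-convex optimization. The task is to find a point that no single block can improve by much, given $n$ bounded losses that are convex and Lipschitz in each block of dimension $d$. For $\varepsilon\le1$ and inverse-polynomial $\delta\le n^{-2}$, private block coordinate descent reaches block gap $\tilde O(\alpha_*)$, where $\alpha_*=\min\{1,(\sqrt d/n\varepsilon)^{2/3}\}$, while publishing every iterate. We prove lower bounds that match this rate up to logarithmic factors, for algorithms that publish only the final point, in two settings. With at least $1/\alpha_*$ blocks of dimension at least of order $\alpha_*^{-1}\log(2/\alpha_*)$, the bound holds for every private algorithm. With only two blocks, of at least logarithmic dimension, it holds for every private algorithm that inspects polynomially many convex sub-problems and whose expected loss exceeds that of the initial point by at most a small constant. The restriction on sub-problems is necessary: when $d$ is polynomially smaller than $n\varepsilon$, exponential search does polynomially better.

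## 1 Introduction

Trained models can reveal their training data, and differential privacy (DP) [Dwork et al., 2006] is the standard way to limit this risk. Most private optimizers add noise at each step and combine the costs by the composition theorem. That theorem protects the whole trajectory, so the noise must grow with the number of steps, although usually only the final model is released.

The hidden state assumption asks for privacy of the final model alone. For smooth convex problems that are strongly convex or have a bounded domain, the privacy loss then stops growing [Chourasia et al., 2021, Ye and Shokri, 2022, Altschuler and Talwar, 2022]. Chen and Liu [2025] propose to carry this benefit over to multi-convex problems, such as matrix factorization and lifted neural network training, by accounting for each convex block separately. They leave open the utility of their method and its relation to composition.

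This raises a question about all algorithms. If the state is hidden, can a multi-convex problem be solved at the privacy cost of one convex sub-problem? One sub-problem needs about $\sqrt d/(\alpha\varepsilon)$ records for accuracy $\alpha$ [Bassily et al., 2014]. Block coordinate descent may take $1/\alpha$ rounds, and composition multiplies the requirement by $\alpha^{-1/2}$. We show that this factor is necessary in two general settings. Our contributions are as follows:

- We determine the minimax block gap, up to logarithmic factors, when there are at least $1/\alpha_*$ blocks and $d\ge C\alpha_*^{-1}\log(2/\alpha_*)$. It is $\alpha_*$, and composition attains it (Theorems 4.1 and 4.2).
- Our main result is that two blocks already force this rate, in every dimension above a logarithmic threshold. This holds for algorithms that inspect polynomially many sub-problems and do not substantially worsen the initial point (Theorem 4.5). They may hide all their state and use unlimited computation on each sub-problem. With three blocks the hard losses are also smooth.
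- For a constant number of blocks, exponential search reaches gap $\tilde O(d^{2/3}/n\varepsilon)$ (Corollary 4.6). So when $d$ is polynomially smaller than $n\varepsilon$, composition can be beaten polynomially, but not by a method covered by Theorem 4.5.

**Terminology and Notation.** Throughout, $n\ge2$, $0<\varepsilon\le1$ and $\delta\le n^{-2}$, with $\delta>0$ in upper bounds. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithms of $n,d,p$ and $1/\delta$, where $p$ is the number of blocks.

## 2 Related Works

**Hidden State Assumption.** Amplification by iteration is due to Feldman et al. [2018]. For non-convex losses, Annamalai [2024] makes the last iterate of DP-SGD store the likelihood ratio of its trajectory. We borrow the idea of accumulating a test statistic in the iterate. That construction is tailored to DP-SGD, and another algorithm could erase the statistic. Ours must survive an algorithm that tries to do so.

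**Private Non-Convex Optimization.** Arora et al. [2023] obtain gradient norm $\tilde O(\alpha_*)$ for smooth losses. They prove a lower bound of order $\sqrt d/n\varepsilon$ and argue informally that privatizing each gradient cannot improve their rate. Lowy et al. [2024] improve it for $d<n\varepsilon$ by an exponential-mechanism warm start, which we use in Corollary 4.6. Menart and Nikolov [2025] prove oracle lower bounds for private convex optimization.

**Block Coordinate Descent.** Our solution concept is the approximate form of the Nash points of Xu and Yin [2013]. Our upper bound is a routine combination of private local search [Gupta et al., 2010], greedy coordinate selection [Mangold et al., 2023] and private convex optimization [Bassily et al., 2014].

**Lower Bound Techniques.** We use fingerprinting [Bun et al., 2014, Dwork et al., 2015], with a weighted score as in Kamath et al. [2019] and a prior on log-odds as in Peter et al. [2024]. Forcing leakage through unforgeable objects goes back to Dwork et al. [2009]. Chains of hidden random directions are standard [Carmon et al., 2020], and Hubáček and Yogev [2017] embed discrete computations in continuous landscapes. Our simulation follows the generic group argument of Shoup [1997].

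## 3 Preliminary

### 3.1 Private Multi-Convex Problem and Block Gap

A *domain* is a product $\Theta=\Theta_1\times\dots\times\Theta_p$ of compact convex subsets of $\mathbb R^d$, each of diameter at most 1, with a public initial point $\theta^\circ$. A *record* is a function $f:\Theta\to[-1,1]$ that is convex and 1-Lipschitz in each block. For a dataset $S=(f_1,\dots,f_n)$, let $F_S=\frac1n\sum_rf_r$ and

$$\operatorname{Gap}_S(\theta)=\max_{i\le p}\Big(F_S(\theta)-\min_{\theta_i'\in\Theta_i}F_S(\theta_i',\theta_{-i})\Big).$$

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in O]\le e^\varepsilon\Pr[\mathcal M(S')\in O]+\delta$ for all events $O$ and all $S,S'$ that differ in one record. Its output is a single point $\hat\theta\in\Theta$, so this is the hidden state model.

A *query* $(i,\theta)$ returns all $n$ functions $f_r(\cdot,\theta_{-i})$ on $\Theta_i$ in full. A *$Q$-query algorithm* accesses the data through at most $Q$ adaptive queries. The answers are exact, and the computation is unrestricted.

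### 3.2 Case Study: What the Model Covers

**Block methods.** One query gives all per-record values, block gradients, block Hessians and exact block minimizers. The model therefore includes DP-SGD on smooth losses, alternating minimization, block Gibbs sampling and the DP-MBCD method of Chen and Liu [2025], with any clipping rule or noise schedule.

**Matrix factorization.** For the loss $\|XY-M\|_F^2$, the point $X=Y=0$ has zero block gap whatever the data. A useful method should thus also preserve the quality of its initialization. Our algorithm controls

$$\operatorname{Err}_S(\theta)=\max\{\operatorname{Gap}_S(\theta),\,F_S(\theta)-F_S(\theta^\circ)\}.$$

The two-block lower bound assumes only that the second term is at most a small constant in expectation. The many-block lower bound assumes nothing about it.

## 4 The Privacy Cost of Multi-Convex Optimization

### 4.1 Differentially Private Update Scheme

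**Algorithm 1: Private greedy block coordinate descent**

1. Start at $\theta^\circ$ and repeat steps 2 and 3 for $K$ rounds.
2. Select a block by the exponential mechanism, scoring each block by its largest possible improvement.
3. Run noisy projected subgradient descent on that block $\lceil3\log_2n\rceil$ times. Select one result by the exponential mechanism with score $-F_S$, and update the block.
4. Output one of the $K+1$ iterates, selected by the exponential mechanism with score $-\operatorname{Err}_S$.

**Theorem 4.1.** *Let $\Delta\in(0,2]$ and*
$$\xi=\frac{(\sqrt d+\log(pn))\sqrt{\log n\,\log(1/\delta)}}{n\varepsilon},\qquad K=\lceil(\Delta/\xi)^{2/3}\rceil.$$
*Algorithm 1 makes $p(K+1)$ queries and is $(\varepsilon,\delta)$-DP even if all iterates are published. If $F_S(\theta^\circ)-\min F_S\le\Delta$, then $\mathbb E\operatorname{Err}_S(\hat\theta)\le C(\xi+\Delta^{1/3}\xi^{2/3})$.*

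The proof is deferred to Appendix A. The choice $\Delta=2$ is always valid and gives error $\tilde O(\alpha_*)$.

### 4.2 Lower Bound for Many Blocks

**Theorem 4.2.** *Let $p_0=\lceil1/\alpha_*\rceil$. If $p\ge p_0$, $d\ge Cp_0\log(2p_0)$ and $n\ge C$, there is a domain on which every $(\varepsilon,\delta)$-DP algorithm has $\mathbb E\operatorname{Gap}_S(\hat\theta)\ge c\,\alpha_*$ for some dataset $S$.*

The proof is deferred to Appendix B. A clipped product of affine functions makes each record take part in $p_0$ estimation problems while its loss stays bounded. The output must contain an answer to most of them.

### 4.3 Lower Bound for Two Blocks

With two blocks, the output has no room for the answers of all rounds. We force it to carry one linear statistic of those answers, without letting the algorithm learn which statistic it is.

Let $\Lambda=\log(Qnd)$, assume $d\ge C\Lambda$, and take $\gamma\le c/\Lambda^2$ such that $\gamma n$ is a positive integer. Appendix C constructs a domain holding $m$ copies of a chain with $E$ epochs, where

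$$m\ge cd/\Lambda,\qquad E\ge c/(\gamma\Lambda^2).\tag{1}$$

A random *secret*, whose law depends on a test vector $w\in[-1,1]^{m\times E}$, determines:

- a record $f_z$ for every $z\in\{0,1\}^{m\times E}$, and a filler record $f_\perp$;
- a set $J(\theta)\subseteq[m]$ of *finished* copies;
- together with $w$, a statistic $Y(\theta)\in[-mE,mE]$.

For $Z=(z_1,\dots,z_{\gamma n})$, the dataset $S(Z)$ consists of the *active* records $f_{z_i}$ and $n-\gamma n$ fillers. Secrets are *good* with high probability. For other secrets we do not run the algorithm, and we set $J=\emptyset$ and $Y=0$.

**Lemma 4.3 (Progress).** *Fix a good secret and $S=S(Z)$. If a random point $\theta$ satisfies $\mathbb EF_S(\theta)\le F_S(\theta^\circ)+c$ and $\mathbb E\operatorname{Gap}_S(\theta)\le c\gamma$, then $\mathbb E|J(\theta)|\ge m/8$.*

The linear dependence on $\gamma$ is essential. The usual biconvex splitting $g(x)+L\|x-\phi\|^2$ of a smooth function turns a gradient of size $\gamma$ into a block gap of only $\gamma^2$. In that way, even a gradient-norm lower bound of $\alpha_*$ would give less than the convex lower bound. Our construction varies the stiffness of the splitting, so that the coordinates due to move next are free to travel a constant distance.

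**Lemma 4.4 (Extraction).** *Fix a $Q$-query algorithm. For every $Z$ there are a random set $J\subseteq[m]$ and a random matrix $A\in[-1,1]^{m\times E}$, whose joint law does not depend on $w$, with these properties.*

1. *If $l\notin J$, row $l$ of $A$ is zero. If $l\in J$ and all $z_i$ have the same bit $z$ at $(l,e)$, then $A_{l,e}=2z-1$.*
2. *For every $w$, they can be coupled with a run on $S(Z)$ so that, with probability at least $1-n^{-2}$, the secret is good, $J=J(\hat\theta)$ and $|Y(\hat\theta)-\langle w,A\rangle|\le n^{-2}$.*

The proofs are deferred to Appendices C.3 and C.4. Together the lemmas give our main result.

**Theorem 4.5.** *Let $p\ge2$, $\Lambda=\log(Qnd)$, $d\ge C\Lambda$ and $n\ge C\Lambda^6$. There is a domain with the following property. If a $Q$-query $(\varepsilon,\delta)$-DP algorithm satisfies $\mathbb EF_S(\hat\theta)\le F_S(\theta^\circ)+c$ for every dataset, then for some dataset*

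$$\mathbb E\operatorname{Gap}_S(\hat\theta)\ \ge\ \frac c{\Lambda^2}\min\Big\{1,\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{2/3}\Big\}.$$

*For $p\ge3$, this remains true when all records must have 1-Lipschitz gradients.*

*Proof Sketch.* By Lemma 4.3, an accurate algorithm finishes many copies. By Lemma 4.4, it thereby chooses a matrix $A$ that respects the unanimous columns of those copies, and its output reveals $\langle w,A\rangle$. The law of $A$ does not depend on $w$, so we may take $w$ to be a tracing test for any one record. Fingerprinting then gives $\gamma n\gtrsim\sqrt{mE}/\varepsilon\approx\sqrt{d/\gamma}/\varepsilon$, up to logarithms. The complete proof is in Appendix C.5.

The bound on queries cannot be dropped.

**Corollary 4.6.** *For constant $p$, an $(\varepsilon,\delta)$-DP algorithm with $\exp(\tilde O(d))$ queries achieves*
$$\mathbb E\operatorname{Gap}_S(\hat\theta)=\tilde O(d^{2/3}/n\varepsilon),\qquad \mathbb EF_S(\hat\theta)\le\min F_S+\tilde O(d/n\varepsilon).$$

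For $d\le n\varepsilon$, this gap is smaller than $\alpha_*$ by the factor $(n\varepsilon/d)^{1/3}$, up to logarithms.

## 5 Discussion and Future Works

**Comparison with Composition.** The lower bounds concern the true privacy of the output. In the settings of Theorems 4.2 and 4.5, no valid hidden state accountant can improve the worst-case trade-off of Algorithm 1 by more than logarithmic factors, including logarithms of $Q$ in the second setting. In particular, convexity of the sub-problems does not give the convex rate.

**Limitations.** The hard losses are constructed for the proof. Specific models, such as matrix factorization, may admit better rates.

**Further Extensions.** We have not removed the condition on the initial point from Theorem 4.5. For two blocks and unlimited queries, we also leave open the exact rate between $\sqrt d/n\varepsilon$ and $\min\{\alpha_*,d^{2/3}/n\varepsilon\}$.

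## 6 Conclusion

The square-root cost of composing the rounds of block coordinate descent is necessary in the worst case, in two settings. With sufficiently many blocks of sufficient dimension, every private algorithm pays it. With two blocks, so does every polynomial-query algorithm that roughly preserves the quality of its initialization.

## A Upper Bounds

### A.1 Proof of Theorem 4.1

We use zero-concentrated DP (zCDP). Its parameter adds under composition, and $\rho=\varepsilon^2/(16\log(1/\delta))$ implies $(\varepsilon,\delta)$-DP [Bun and Steinke, 2016]. Give each of the $O(K\log n)$ subroutines an equal share $\rho_0$ of $\rho$.

All scores have sensitivity at most $4/n$. With $N$ candidates, the exponential mechanism [McSherry and Talwar, 2007] therefore loses $O(\log(Nn)/(n\sqrt{\rho_0}))$, except with probability $n^{-3}$.

Projected subgradient descent with $n^2$ steps and Gaussian gradient noise of variance $2/\rho_0$ per coordinate is $\rho_0$-zCDP. By the standard stochastic subgradient bound, its average iterate has expected excess loss $O(\sqrt d/(n\sqrt{\rho_0}))$. By Markov's inequality, one of the repetitions is within twice this bound, except with probability $n^{-3}$.

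Since $K=O(n)$, with probability $1-O(n^{-2})$ every round lowers $F_S$ by at least the current gap minus $\xi'$, where $\xi'=C\sqrt K\xi$ and $C\ge1$. As $K\xi'\ge\Delta$, some iterate has gap at most $2\xi'$. The loss decreases until the first such iterate, so that iterate has $\operatorname{Err}_S\le2\xi'$. The final selection adds $O(\xi')$, and failures add $O(n^{-2})$ to the expectation. Each iterate needs $p$ queries. ∎

### A.2 Proof of Corollary 4.6

Following Lowy et al. [2024], spend half the budget on the exponential mechanism over a $1/n$-net of $\Theta$, which has $\exp(O(d\log n))$ points. With probability $1-n^{-2}$, the result has excess loss at most $\Delta=\min\{2,Cd\log n/(n\varepsilon)\}$. Run Algorithm 1 from that point with the remaining budget, and apply Theorem 4.1. ∎

## B Proof of Theorem 4.2

Both lower bounds use the following fact. Let $Y$ and $Y'$ be the same function, bounded by $M$ in absolute value, of the outputs on two neighboring datasets. Integrating the DP inequality for its positive and negative parts gives

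$$\mathbb EY\le\mathbb EY'+2\varepsilon\,\mathbb E|Y'|+2\delta M.\tag{2}$$

This remains true after averaging over a random choice of the function and the neighbors.

**The instance.** Extra blocks can be single points, so let $p=p_0$. Each block is the ball of radius $1/2$. For $z=(z_1,\dots,z_p)$ with $z_t\in\{\pm d^{-1/2}\}^d$, put

$$W=\prod_{t\le p}(1+\langle\theta_t,z_t\rangle),\qquad f_z=-\tfrac1{18}\min\{9,W\}.$$

In each block, $f_z$ is the maximum of a constant and an affine function. If the other factors have product at least 18, it is constant in that block. Otherwise it is 1-Lipschitz. So $f_z$ is a record.

Let $\alpha=\kappa/p$ for a small constant $\kappa$. Draw $\mu$ uniformly from $[-\alpha,\alpha]^{pd}$. Draw $z^1,\dots,z^n$ independently, with independent coordinates and mean $\bar z=\mu/\sqrt d$.

**The output has little correlation with the data.** Let $D$ be diagonal with entries in $[0,1]$ depending only on $\mu$. If record $i$ is resampled before the run, then $\langle\hat\theta,D(z^i-\bar z)\rangle$ has mean zero and second moment at most $p/4d$. Hence (2) gives, for the original run,

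$$\mathbb E\langle\hat\theta,D(z^i-\bar z)\rangle\le\eta:=\varepsilon\sqrt{p/d}+2\delta p.$$

For $g_j(\mu)=\mathbb E[\hat\theta_j\mid\mu]$, where $j$ is a coordinate, integration by parts and differentiation of the likelihood give

$$\mathbb E[\mu_jg_j]=\tfrac12\mathbb E[(\alpha^2-\mu_j^2)\partial_jg_j],\qquad \partial_jg_j=\mathbb E\Big[\hat\theta_j\sum_i\frac{\sqrt d\,z^i_j-\mu_j}{1-\mu_j^2}\,\Big|\,\mu\Big].$$

Taking $D_{jj}=(1-\mu_j^2/\alpha^2)/(1-\mu_j^2)$ yields $\mathbb E\langle\hat\theta,\bar z\rangle\le n\alpha^2\eta/2$. Taking also $D=I$ yields $\mathbb E\langle\hat\theta,z^i\rangle\le(1+n\alpha^2)\eta$.

**Some block can be improved.** Let $\theta^*=\bar z/(2\alpha)\in\Theta$. For $z=z^i$, write

$$s_t=\langle\hat\theta_t,z_t\rangle,\quad s_t^*=\langle\theta^*_t,z_t\rangle,\quad s=\sum_ts_t,\quad s^*=\sum_ts_t^*,\quad V=\sum_t(s_t^2+s_t^{*2}).$$

Then $\mathbb Es^*=\kappa/6$. Put $H=18\sum_t[f_z(\hat\theta)-f_z(\theta_t^*,\hat\theta_{-t})]$.

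We have $e^{s-V}\le W\le e^s$, and replacing a block multiplies $W$ by at most 3. So if $s\le1$, no clipping occurs, $(W-1)^2\le C(s^2+V)$, and

$$H=W\sum_t\frac{s_t^*-s_t}{1+s_t}\ge W(s^*-s-V).$$

In all cases $|s^*-s-H|\le10p$. Therefore

$$(s^*-s-H)_+\le C(s^2+s^{*2}+V)+10p\,\mathbf 1[s>1].$$

With record $i$ resampled, the first term has expectation at most $C(\kappa^2+p/d)$, and Hoeffding's inequality gives $\Pr[s>1]\le e^{-d/2p}$. Apply (2) to the left side and average over $i$:

$$18p\,\mathbb E\operatorname{Gap}_S(\hat\theta)\ge\frac\kappa6-(1+n\alpha^2)\eta-C\Big(\kappa^2+\frac pd+pe^{-d/2p}+\delta p\Big).$$

The choice of $p$ gives $n\alpha^2\varepsilon\sqrt{p/d}\le\kappa^2$. For sufficiently large constants in the hypotheses on $d$ and $n$, every other subtracted term is also $O(\kappa^2)$. Thus the right side is at least $\kappa/12$ when $\kappa$ is small. Finally, $p\le2/\alpha_*$. ∎

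## C Analysis for Two Blocks

### C.1 The Chain

Let $\Gamma(u)=\sin^2(\pi u/2)$ on $[0,1]$, with $\Gamma=0$ to the left and $\Gamma=1$ to the right. Then $\Gamma'=\pi\sqrt{\Gamma(1-\Gamma)}$. Put $\tau=1/100$. A function is *tame* if its value, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants.

Let $B$ be the least power of two above $C(Qnd)^4$. Set

$$N=B^6,\quad 2^H=NB,\quad k=\lceil C\Lambda\rceil,\quad m=\lfloor d/28k\rfloor,\quad \sigma=\gamma\log(1/\gamma).$$

Let $E$ be the largest integer with $T:=1+E(H+1)\le1/(10\sigma)$. Then (1) holds and $T\le n$. We describe one copy and omit its index $l$. Different copies use independent secrets.

**Levels and labels.** Level $t=1+(e-1)(H+1)+i$, with $0\le i\le H$, is step $i$ of epoch $e$. The last level $T$ has step 0 and uses the bit of epoch $E$. The *labels* of level $t$ are the integer points $v=(\chi,s)$ of the box

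$$[-t2^{H+1},\,t2^{H+1}]\times[0,\,2^i-1].$$

We call $\chi$ the *counter*.

**The secret.** It has the following independent parts:

- a uniform unit vector $u_{t,v}\in\mathbb R^k$ for each label;
- two uniform unit *keys* $q_t^0,q_t^1\in\mathbb R^k$ for each level;
- *increments* $X_{e,1},\dots,X_{e,N}$ for each epoch, taking each value $x\in\{\pm1,\dots,\pm B\}$ with probability $\frac1{2B}(1+w_e\operatorname{sign}(x)/B)$.

Let $\Sigma_e(j)=\sum_{i\le j}X_{e,i}$. The secret is *good* if, in every copy, distinct label vectors have inner product at most $\tau^2/2$ in absolute value, and

$$\Big|\Sigma_e(j)-\frac{B+1}{2B}\,jw_e\Big|\le BN^{2/3}\quad\text{for all }e,j.\tag{3}$$

There are at most $B^{20}$ vectors in total. Spherical concentration and Hoeffding's inequality show that the secret is good with probability at least $1-n^{-2}/4$.

For a good secret, a point of the unit ball has inner product above $\tau$ with at most $2/\tau^2$ label vectors. Indeed, the sum of $r$ such vectors has norm at least $r\tau$ and squared norm at most $r+r^2\tau^2/2$.

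**Transitions.** Put $g_e(s)=\sum_{j\le N}X_{e,j}\Gamma(s/B-j+1)$. Its derivative is bounded and Lipschitz with absolute constants. For $z\in[0,1]$, define

$$\operatorname{next}_t(\chi,s,z)=\begin{cases}(\chi,\ 2s+z),&i<H,\\(\chi+g_e(s),\ 0),&i=H.\end{cases}$$

This maps each box into the next. An epoch first builds a number $s$ and then adds $g_e(s)$ to the counter.

**Encoding and decoding.** A *register* is a triple $y=(y^L,y^0,y^1)$ of points in the unit ball of $\mathbb R^k$. Define

$$\operatorname{enc}_t(\chi,s)=\sum_v\Gamma(1-|\chi-v_1|)\,\Gamma(1-|s-v_2|)\,u_{t,v}.$$

This is a convex combination of at most four label vectors, from one unit square. For a register $y$, put

$$\xi_{t,v}=\Gamma\Big(\frac{\langle u_{t,v},y^L\rangle}\tau-3\Big),\quad \xi'_{t,v}=\Gamma\Big(\frac{\langle u_{t,v},y^L\rangle}\tau-2\Big),\quad \kappa_t^z=\Gamma\Big(\frac{\langle q_t^z,y^z\rangle}\tau-3\Big).$$

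Two labels *conflict* if their levels differ or their $\ell_\infty$ distance exceeds 1. The validity of $y$ at level $t\ge1$ is

$$\nu_t(y)=\Gamma\Big(2\sum_v\xi_{t,v}-1\Big)\,\Gamma(2\kappa_t^0+2\kappa_t^1-1)\prod_{(t',v'),(t'',v'')\text{ in conflict}}(1-\xi'_{t',v'}\xi'_{t'',v''}).$$

Where $\nu_t>0$, all labels with $\xi>0$ lie in one unit square of level $t$. There we define

$$\operatorname{dec}_t(y)=\Big(\frac{\sum_v\xi_{t,v}\,v}{\sum_v\xi_{t,v}},\ \frac{\kappa_t^1}{\kappa_t^0+\kappa_t^1}\Big),\qquad G_t=\operatorname{enc}_{t+1}\circ\operatorname{next}_t\circ\operatorname{dec}_t\quad(t<T).$$

To start the chain, let $\nu_{-1}(y)=\nu_0(y)=\Gamma(2-\|y\|^2/\tau^2)$ and $G_0=u_{1,(0,0)}$.

**Links and pulls.** A *state* $x=(x_0,x_1,x_2)$ has three registers, indexed modulo 3. Let $\omega_0=\Gamma(2-2(\|x_{-1}\|^2+\|x_0\|^2)/\tau^2)$. For $0\le t<T$, define

$$\omega_{t+1}=\nu_t(x_t)\,\Gamma\Big(2-\frac{2\|x_{t+1}^L-G_t(x_t)\|^2}{\tau^2}\Big)\,\Gamma\Big(16\sum_{z=0}^1\big(\langle q_{t+1}^z,x_{t+1}^z\rangle-4\tau\big)_+^2-1\Big).$$

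This link checks that $x_{t+1}$ holds the successor of $x_t$ and at least one key. A record whose bit for level $t+1$ is $z$ exerts the pull

$$P_t=\nu_t(x_t)\big(\langle q_{t+1}^z,x_{t+1}^z\rangle-\|x_{t+1}^L-G_t(x_t)\|^2\big).$$

Set $P_T=0$. Both expressions are zero where $\nu_t=0$, and $|P_t|\le5$.

**Lemma C.1.** *For a good secret:*

1. *If $\omega_t>0$, then $\nu_t(x_t)=1$. If $\omega_t,\omega_{t'}>0$, then $|t-t'|\le1$.*
2. *For each residue $j$ modulo 3, the functions $\Omega_j=\sum_{t\equiv j}(1+10\sigma t)\omega_t$ and $\Pi_j=\sum_{t\equiv j}\omega_tP_t$ are tame.*
3. *Suppose $t<T$, $\omega_t>0$ and $\omega_{t+1}<1$. Let $\partial$ be the derivative in $x_{t+1}$ along $(G_t(x_t),q_{t+1}^0,q_{t+1}^1)-x_{t+1}$. Then $\partial P_t\ge\tau^2$ and $\partial\omega_{t+1}\ge2\omega_{t+1}\sqrt{1-\omega_{t+1}}$.*

*Proof.* (1) The first claim is immediate for $t=0$. Otherwise $x_t^L$ is within $\tau$ of an encoding. One label of that encoding has inner product at least $1/4-\tau^2/2-\tau>4\tau$ with $x_t^L$. Every label outside it has inner product at most $2\tau$. Also, some key has inner product above $4\tau$. Hence $\nu_t(x_t)=1$.

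The pairs $\{t-1,t\}$ and $\{t'-1,t'\}$ share a residue modulo 3. A register cannot have positive validity at two distinct levels with the same residue. So the pairs share a level.

(2) Near any point, only boundedly many of the $\xi,\xi'$ are nonzero, so $\nu_t$ is tame. On $\{\nu_t>0\}$, the denominators in $\operatorname{dec}_t$ exceed $1/2$ and the averaged labels lie in a unit square. Thus $G_t$ is locally tame there, with uniform constants. Where $\nu_t$ or $\omega_t$ vanishes, so does its gradient. The products therefore extend by zero to tame functions. By (1), the terms of each sum have disjoint supports.

(3) We have $\partial P_t=1-\langle q_{t+1}^z,x_{t+1}^z\rangle+2\|x_{t+1}^L-G_t\|^2$. Since $\omega_{t+1}<1$, either the squared distance exceeds $\tau^2/2$ or both key inner products are below $1/2$. This gives the first bound.

Write $\omega_{t+1}=\Gamma_1\Gamma_2$ for its last two factors. Whenever the argument of either factor lies in $(0,1)$, it increases at rate at least 2. Hence

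$$\partial\omega_{t+1}\ge2\pi\,\Gamma_1\Gamma_2\big(\sqrt{1-\Gamma_1}+\sqrt{1-\Gamma_2}\big)\ge2\omega_{t+1}\sqrt{1-\omega_{t+1}}.\qquad∎$$

### C.2 The Multi-Convex Loss

For a tame $g$, define

$$\mathcal L[g](x,\phi)=\Gamma(1-\|x-\phi\|^2/\tau^2)\,g(x)+L\|x-\phi\|^2.$$

For a large absolute constant $L$, this is convex in each argument, and

$$\tfrac L2\|x-\phi\|^2\le\mathcal L[g](x,\phi)-g(x)\le2L\|x-\phi\|^2.\tag{4}$$

If one argument is fixed, the function depends only on the values of $g$ within distance $\tau$ of that argument.

Let $a=c_1\gamma$ and $\eta=c_2a$. We choose $c_1\le1/100$ small, then $c_2\le1/50$ small, and then require $\gamma$ to be below a small constant. In particular, $25\gamma\le\sigma\le1/100$. All indices $j$ below are taken modulo 3. One copy has three blocks:

- **Block I:** weights $\lambda_j\ge a$ with sum 1, and a scalar $\ell$ with $-a\sum_j\log\lambda_j\le\ell\le1$.
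- **Block II:** three states $\phi_0,\phi_1,\phi_2$.
- **Block III:** a state $x$, and scalars $b_j,\bar b_j$ with $\gamma\le b_j\le1$ and $-\gamma\log b_j\le\bar b_j\le1$.

These sets are convex and have bounded diameter. An active record contributes

$$\ell+\sum_j\lambda_j\Big(b_j+\bar b_{j-1}+\mathcal L[-\Omega_j](x,\phi_j)+\mathcal L[-\Pi_j](x,\phi_j)\Big).\tag{5}$$

Here $\mathcal L[-\Omega_j]$ uses only registers $j-1$ and $j$ of both arguments, while $\mathcal L[-\Pi_j]$ uses all three. A filler omits the last term. Both functions are tame and convex in each block. The barrier on $\lambda$ will engage the next link, and the variables $b_j$ will release the previous one.

At the initial point, $x=\phi_j=0$, $\lambda=(1-2a,a,a)$ and $b_j=\gamma$, and $\ell,\bar b_j$ take their least values.

**Two blocks.** Merge Blocks I and II using the variables $\tilde\phi_j=\lambda_j\phi_j$. The merged set is convex. Each term $\lambda_j\mathcal L[g](x,\tilde\phi_j/\lambda_j)$ is a perspective of a convex function, so it is convex in the merged block. Its partial derivatives are bounded. Every move of Block I or II is a move of the merged block, so the gap can only increase.

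**Records.** Concatenate the $m$ copies block by block, and scale the variables by $1/(C\sqrt m)$. Average (5) over the copies, with copy $l$ using row $l$ of $z$, and divide by a large constant. This gives the records $f_z$ and $f_\perp$. Each block has dimension at most $28km\le d$ and diameter at most 1. In the three-block version, the gradients are 1-Lipschitz. Any further blocks are single points.

Copy $l$ is *finished* if $\nu_T(x_T)>0$ in that copy. Let $\chi_l$ then be the counter of $\operatorname{dec}_T(x_T)$. The statistic $Y(\theta)$ is

$$\sum_{l\in J(\theta)}\Big(\frac{4B}{(B+1)N}\,\chi_l-\sum_ew_{l,e}\Big),$$

clipped to $[-mE,mE]$.

### C.3 Proof of Lemma 4.3

Let $\Phi$ be the unscaled loss of one copy, averaged over the dataset. Put $R_j=\Omega_j+\gamma\bar\Pi_j$, where $\bar\Pi_j$ is the average over active records. Each link $\omega_t$ contributes between $\omega_t/2$ and $2.1\omega_t$ to $R_t$.

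**Lemma C.2.** *If $\Phi\le-1/2$ at a point whose three-block gap is at most $\eta$, then $\omega_T>0$ there.*

*Proof.* Suppose $\omega_T=0$. Define

$$V_j=-R_j+b_j-\gamma\log b_{j-1},\qquad\Phi_0=\sum_j\lambda_jV_j-a\sum_j\log\lambda_j.$$

Then $-R_j+b_j\le V_j\le-R_j+b_j+\sigma$.

*Step 1: optimality conditions.* By (4), $\Phi-\Phi_0$ is the slack of $\ell$ plus a $\lambda$-weighted sum of nonnegative slacks. That sum is at most $2\eta$, because Block II can set $\phi_j=x$ and Block III can minimize each $\bar b_j$. Hence a feasible change to weights $\lambda'\le2\lambda$ lowers $\Phi_0$ by at most $3\eta$. For a feasible transfer of mass $h\le\lambda_j$ from $i$ to $j$, this reads

$$h(V_i-V_j)+a\log(1+h/\lambda_j)+a\log(1-h/\lambda_i)\le3\eta.$$

Let $V_*=\min_jV_j$, so $V_*\le\Phi\le-1/2$. If $\lambda_j\le1/12$, transfer $h=\lambda_j$ from the largest weight. Since $\log(3/2)-3/50>1/3$, we get

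$$\lambda_j>1/12\quad\text{or}\quad\lambda_j(V_j-V_*)\ge a/3.\tag{6}$$

In particular, a minimizer of $V_j$ has weight above $1/12$. Transferring $\lambda_j/12$ from $j$ to that minimizer gives

$$\lambda_j\le2a\quad\text{or}\quad\lambda_j(V_j-V_*)\le2a.\tag{7}$$

Halving and doubling $b_j$ give, respectively,

$$b_j\le2\gamma\quad\text{or}\quad\lambda_jb_j\le2\gamma\lambda_{j+1}+2\eta,\tag{8}$$

$$b_j>1/2\quad\text{or}\quad\lambda_jb_j\ge\gamma\lambda_{j+1}/2-\eta.\tag{9}$$

*Step 2: finding a register to move.* We show that some level $r<T$ satisfies

$$\omega_r\ge1/5,\qquad\lambda_{r-1}\le4a,\qquad\lambda_{r+1}(1-\omega_{r+1})\ge a/8.\tag{10}$$

Choose a level $t$ with $V_t=V_*$ and $\omega_t>0$. It exists because a minimizing residue has $R_t\ge1/2$. Thus $\omega_t\ge1/5$ and $\lambda_t>1/12$. By (8), $b_t\le25\gamma$, so $V_t\le-R_t+2\sigma$. By Lemma C.1(1), whenever $\omega_r>0$ and $r<T$,

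$$R_r-R_{r+1}\le2(1-\omega_{r+1})-10\sigma+10\gamma.\tag{11}$$

First suppose $R_{t-1}>R_t-2\sigma$, and take $r=t-1$. Then $\omega_r\ge1/5$, so $R_{r-1}=R_{t+1}=0$ by Lemma C.1(1). Now (7) gives $\lambda_{r-1}\le4a$. Also (11) gives $1-\omega_t\ge3\sigma$, which proves (10).

Otherwise take $r=t$. Here $V_{t-1}-V_*\ge b_{t-1}$. If $\lambda_{t-1}>2a$, then (7) gives $\lambda_{t-1}b_{t-1}\le2a<\gamma/24-\eta$, and (9) forces $b_{t-1}>1/2$. In either case $\lambda_{t-1}\le4a$. Then (8) gives $\lambda_{t+1}(b_{t+1}-2\gamma)\le a/20$. By (11),

$$V_{t+1}-V_*+8\sigma\le2(1-\omega_{t+1})+(b_{t+1}-2\gamma).$$

Multiply by $\lambda_{t+1}$. The left side becomes at least $a/3$ by (6), which proves (10).

*Step 3: moving it.* Put $\|x\|_j^2=\|x_{j-1}\|^2+\|x_j\|^2+\gamma\|x\|^2$. Optimality in Block II and (4) give $\frac L2\sum_j\lambda_j\|x-\phi_j\|_j^2\le\eta$. Optimality in Block III and (4) then give, for every state $x'$,

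$$\sum_j\lambda_j\big(R_j(x')-R_j(x)\big)\le9\eta+4L\sum_j\lambda_j\|x'-x\|_j^2.$$

Move register $r+1$ by a fraction $h\in[0,1]$ of the direction in Lemma C.1(3). Write $\mu=\lambda_{r+1}$. The function $\Omega_r$ does not depend on this register, and $\lambda_{r-1}\le\gamma$. Tameness therefore yields

$$hD-C(\gamma+\mu)h^2\le9\eta,\qquad\text{where }D=\sum_j\lambda_j\,\partial R_j.\tag{12}$$

By Lemma C.1(3) and (10),

$$D\ge\lambda_r\gamma\tau^2/5+\mu\,\omega_{r+1}\sqrt{1-\omega_{r+1}}-C\gamma\mu-Ca.$$

If $\mu\le\gamma$, then $\lambda_r\ge1/2$, and $D\ge c\gamma$ for small $c_1$ and $\gamma$. A small constant $h$ makes the left side of (12) at least $c\gamma$.

If $\mu>\gamma$, then $\omega_{r+1}\ge1/10$. Otherwise $V_{r+1}-V_*\ge1/4$, and (7) would give $\mu\le8a$. So (10) gives

$$D\ge\sqrt{\mu a}/30-C\gamma\mu-Ca\ge\sqrt{\mu a}/60.$$

The last step uses $a\le\sqrt{c_1}\sqrt{\mu a}$ and $\gamma\mu\le\sqrt{\gamma/c_1}\sqrt{\mu a}$. Taking $h=c\sqrt{a/\mu}$ makes the left side of (12) at least $ca$.

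Both cases contradict (12) when $c_2$ is small. ∎

We now prove Lemma 4.3. We have $\Phi\ge-2.1$ everywhere and $\Phi\le-0.9$ at the initial point. The first hypothesis therefore makes the expected average of $\Phi$ over copies at most $-0.8$. So the expected fraction of copies with $\Phi\le-1/2$ is at least $3/16$.

Minimization over a block separates across copies. Hence $\operatorname{Gap}_S$ is at least a constant times the average three-block gap of the copies. By the second hypothesis and Markov's inequality, the expected fraction with gap above $\eta$ is at most $1/16$. By Lemmas C.2 and C.1(1), the expected fraction of finished copies is at least $1/8$. ∎

### C.4 Proof of Lemma 4.4

Fix $Z$. A key $q_t^z$ is *legal* if some active record has bit $z$ for level $t$. A label $(\chi,s)$ at step $i$ is *legal* unless all active records have the same bit $z$ for its level and $s\ne z(2^i-1)$.

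In each copy, a query fixes either $x$ or $(\phi_0,\phi_1,\phi_2)$. Call these at most nine registers its *centers*. By the cutoff in $\mathcal L$, the answer depends only on links and pulls at registers within distance $\tau$ of the centers. Treat the output as one more query that fixes $x$.

We change the real run in three steps. A simulated run stops with $J=\emptyset$ if its listed vectors violate the inner product condition for good secrets, or if the algorithm fails to return a point within $Q$ queries.

*Step 1: remove unseen vectors.* Give a simulator all increments, all legal keys and a list of labels with their vectors. Initially the list contains only label $(0,0)$ of level 1. A listed label is *touched* if its vector has inner product above $\tau$ with the $L$-component of a center. For each touched label $(\chi,s)$ of level $t<T$, add all legal labels of level $t+1$ within $\ell_\infty$ distance 4 of $\operatorname{next}_t(\chi,s,0)$. Then answer the query, treating unlisted vectors and illegal keys as zero. Each query adds $O(1)$ labels per copy.

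Suppose every illegal key and every previously unlisted vector has inner product at most $\tau$ with the corresponding component of each center. Then the answer is exact, for the following reasons.

- Within distance $\tau$ of a center, those inner products are at most $2\tau$. They affect neither validity, decoding nor the key check.
- Where $\nu_t>0$, the decoded position is within $\ell_\infty$ distance 1 of a touched label. Since $|g_e'|\le\pi/2$, all labels used by $G_t$ lie within the stated distance 4.
- Those labels are legal. In an epoch with unanimous bit $z$, decoding gives exactly $s=z(2^i-1)$ and key value $z$. The next value of $s$ is thus the legal integer.
- Pulls use only legal keys.

Given the simulated history, the unseen vectors are independent and uniform. Each violates the supposition at a given center with probability at most $e^{-k\tau^2/2}$. By a union bound and the choice of $k$, any violation has total probability at most $n^{-2}/4$.

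*Step 2: remove the counters.* The simulator now draws increments only when needed, and stores each counter as a formal expression

$$\sum_e\Sigma_e(j_e)+r,\qquad j_e=\lfloor s_e/B\rfloor.\tag{13}$$

The sum runs over completed epochs. Here $s_e$ is the $s$-coordinate of the label's ancestor at step $H$ of epoch $e$, and $r$ is a known integer with $|r|\le T(B+4)$.

When a label at step $H$ is touched, the simulator draws those increments of its epoch with indices $j_e,j_e+1,j_e+2$ that exist and are not yet drawn. It then knows $g_e-\Sigma_e(j_e)$ within distance 1 of $s_e$. This suffices, because encoding and decoding use only relative positions, and $\Sigma_e(j_e)$ is an integer.

Before adding a label, the simulator compares it with each listed label of the same level. If the difference of the counters involves only drawn increments, it is known exactly. Otherwise the simulator treats the two labels as distinct and conflicting. It reuses an entry known to be the same label, and otherwise draws a fresh vector.

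This agrees with Step 1 unless a difference involving an undrawn increment actually lies in $\{-1,0,1\}$. That increment has coefficient $\pm1$, is independent of the history, and has point probabilities at most $1/B$. So each comparison is wrong with probability at most $3/B$. There are $O(mQ^2)$ comparisons, and the total probability is at most $n^{-2}/4$.

*Step 3: remove $w$.* Only $O(mQ)$ increments are drawn. Each is within total variation $1/B$ of its law at $w=0$. Drawing them with $w=0$ therefore changes the run with probability at most $n^{-2}/4$.

The last simulation does not involve $w$. Let $J$ be its set of finished copies. For $l\in J$, choose the first listed label of level $T$ with $\xi>0$ in the output register $x_T$. Read its values $s_e$ from (13) and put

$$A_{l,e}=\frac{2s_e}{2^H-1}-1.$$

Set the other rows to zero. All listed labels are legal, which gives property 1.

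With probability at least $1-n^{-2}$, the secret is good and all four runs agree. Then $\chi_l$ is within 1 of (13), and $|2j_e/N-1-A_{l,e}|\le4/N$. By (3),

$$|Y(\hat\theta)-\langle w,A\rangle|\le CmTB/N^{1/3}=CmT/B\le n^{-2}.\qquad∎$$

### C.5 Proof of Theorem 4.5

Let $\gamma=\lfloor c_3n\alpha_*/\Lambda^2\rfloor/n$ for a small constant $c_3$. Since $\alpha_*\ge n^{-2/3}$ and $n\ge C\Lambda^6$, we have $\gamma\ge c_3\alpha_*/(2\Lambda^2)$. Suppose, for a contradiction, that the algorithm satisfies both hypotheses of Lemma 4.3 on every dataset. Put $M=mE$. Lemmas 4.3 and 4.4 give $\mathbb E|J|\ge m(1/8-2n^{-2})$ for every $Z$.

Let $U=100(1+\log n)$. Independently for each column $(l,e)$, draw $\zeta_{l,e}$ with density $\exp(-|\zeta|/U)/2U$, and put $\bar z_{l,e}=1/(1+\exp(-\zeta_{l,e}))$. Draw $z_1,\dots,z_{\gamma n}$ with independent bits of these means. Let $A$ be the matrix from Lemma 4.4.

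**Total correlation is large.** Differentiating the likelihood in $\zeta_{l,e}$ and integrating by parts gives

$$\mathbb E\Big[A_{l,e}\sum_i(z_i-\bar z)_{l,e}\Big]=\frac1U\,\mathbb E[\operatorname{sign}(\zeta_{l,e})A_{l,e}].$$

A column fails to be unanimous in the direction of $\zeta_{l,e}$ with probability at most

$$\mathbb E\min\{1,n\exp(-|\zeta|)\}\le(1+\log n)/U=1/100.$$

By property 1, $\mathbb E[\operatorname{sign}(\zeta_{l,e})A_{l,e}]\ge\Pr[l\in J]-1/50$. Summing over columns,

$$\sum_i\mathbb E\langle z_i-\bar z,A\rangle\ge M/(10U).\tag{14}$$

**Each correlation is small.** Fix $i$, take $w=z_i-\bar z$, and draw the secret for this $w$. Let $Z'$ be $Z$ with $z_i$ resampled, keeping the secret and $w$ unchanged. For a good secret, $S(Z)$ and $S(Z')$ differ in one record, and $Y$ is the same function of the output in both runs. So (2) applies.

Let $A'$ be the matrix for $Z'$. Its law does not depend on $w$, so $A'$ is independent of $w$ given $\bar z$. Thus $\langle w,A'\rangle$ has mean zero and second moment at most $M/4$. By property 2, in either run $Y$ differs from the corresponding inner product by at most $3M/n^2$ in expected absolute value. Therefore

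$$\mathbb E\langle z_i-\bar z,A\rangle\le\varepsilon\sqrt M+CM/n^2.$$

Sum over the $\gamma n$ active records and compare with (14). Since $n\ge C$, we obtain $\gamma n\ge\sqrt M/(20U\varepsilon)$. By (1), this implies

$$\gamma^{3/2}\ge\frac{c\sqrt d}{n\varepsilon\Lambda^{5/2}}.$$

But our choice of $\gamma$ gives $\gamma^{3/2}\le c_3^{3/2}\sqrt d/(n\varepsilon\Lambda^3)$, a contradiction for small $c_3$. Hence some dataset has expected gap above $c\gamma$, which is of order $\alpha_*/\Lambda^2$. The argument applies to both versions of the construction, so it also proves the claim for smooth records with three blocks. ∎
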